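\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\T{\mathrm{\scriptstyle T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\IRSS}{I_{\textnormal{RSS}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\HT}{\operatorname{HT}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Eh}{\widehat{E}}

\begin{document}
\title{\bf Nonlinear Supervised Principal Components for Functional Responses without the Linearity Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study supervised principal components when a functional response depends on $p$ predictors through an unknown function of a fixed number $K$ of linear indices, which together involve $s$ predictors. Existing polynomial-time guarantees with a sample size of order $s\log p$ rely on a linearity condition on the predictors, on knowledge of their distribution, or on a monotone single-index link. We use none of these. We assume that the predictors are sub-Gaussian with bounded low-dimensional marginal densities, that the error is additive, sub-Gaussian and independent of the predictors, and that the link has $\max(2,\lceil K/2\rceil)$ bounded derivatives. We also assume that at least one interior value of the index is stably determined by its mean curve. Under these conditions a polynomial-time estimator attains the squared error $s\log(ep/s)/n$, which is the minimax rate of the linear model, and it tolerates bounded misspecification. For analytic links and bounded indices, almost every grid of $K+1$ time points suffices. In one example, any $K$ time points force efficient statistical query algorithms to use the accuracy of order $s^2$ observations. The constants in our bounds are free of $n$, $p$ and $s$, but they are very large.
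\end{abstract}

\section{Introduction}\label{sec:intro}

In task-related brain imaging, each subject contributes a signal curve and a long list of clinical measurements. One would like to summarize the measurements by a few sparse scores that explain the curve. The scores may change the height of the signal, and they may also delay its peak or alter its shape. Effects of the second kind are nonlinear.

\citet{ZSK} defined supervised principal components for this purpose as the scores that minimize an integrated residual sum of squares. In a function-on-scalar linear model of low rank, they reduced the problem to a penalized regression and derived error bounds under a bandable covariance. Related linear problems are treated by \citet{Tan18a}, \citet{GaoMa} and \citet{DT}. \citet{ZSK} left open how to find the directions when the relationship is nonlinear or misspecified.

The main obstacle is the distribution of the predictors. With an unknown link, the model is a multiple-index model, for which the standard tool is inverse regression \citep{Li91}. It has sparse versions with optimal rates \citep{LZL,TSY} and versions for non-Euclidean responses \citep{YY}. These methods require the \emph{linearity condition}, which says that the conditional mean of the predictors given the true indices is linear. The condition holds for elliptical distributions and typically fails for skewed or clustered ones. Removing it in high dimensions was posed as a problem by \citet{Tan18b}. Other efficient methods assume Gaussian predictors \citep{DLB} or a known score function \citep{YBWL}.

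Several methods do allow an unknown, non-elliptical distribution. Those of \citet{HJPS}, \citet{Xia}, \citet{LiDong} and \citet{MaZhu} are analyzed for fixed $p$. Those of \citet{AB} and \citet{Rad} allow $p>n$, but their guarantees concern a Gibbs posterior or the global solution of a nonconvex problem. Efficient algorithms are known for a single index with a monotone link \citep{KS,Dai}. Closest in spirit to our work is \citet{AIPR}, who exploit an invertible link. They begin with a nonparametric regression on all the predictors, which is not feasible when $p$ is large. To our knowledge, no polynomial-time method was known to be even consistent at sample sizes near $s\log p$ for an unknown non-monotone link and an unknown non-elliptical design.

This paper makes three contributions. First, under the conditions of Section~\ref{s3}, we construct a polynomial-time estimator that attains the minimax rate of the linear model. Beyond smoothness, the link needs only an \emph{anchor}: one interior value of the index whose mean curve is separated from all other mean curves. A scalar response has no anchor when $K\ge2$, whereas a curve has ample room for one. Second, for analytic links and bounded indices, we show that $K+1$ generic noisy measurements per curve give the same rate as the whole curve. Third, we prove statistical query lower bounds which show that neither the anchor nor the independence of the error can simply be dropped, and that $K$ measurements per curve can be too few.

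The main idea is to localize in the space of mean curves instead of the space of predictors. Among subjects whose mean curve is close to that of the anchor, the model is nearly linear, whatever the design. We cannot tell who these subjects are, because their mean curves are hidden by noise of constant size. However, averages over them can be estimated by deconvolution. The required weights depend on unknown quantities, but they can be approximated within a list whose length does not depend on $p$.

Section~\ref{s2} presents the reformulation and the estimator. Section~\ref{s3} contains the theory, and Section~\ref{s4} discusses its limits. All proofs are in the supplementary sections at the end.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\F$ for the Frobenius norm. The symbol $\|\cdot\|$ denotes an operator norm or the norm of a separable Hilbert space $\Hs$. For an injective linear map $J:\R^K\to\Hs$, $\sigma_{\min}(J)$ is its least singular value and $J^+=(J^*J)^{-1}J^*$. The derivative of $f$ is $\dot f$. For $p\times K$ matrices $V,W$ with orthonormal columns, $\dist(V,W)=\|(I-VV^\T)W\|_\F$. We put $\psi=s\log(ep/s)$.

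\section{Motivation and Methodology}\label{s2}

\subsection{Nonlinear supervised principal components}

Let $Y$ take values in $\Hs$. We take $\Hs=L^2(T)$ for a curve observed on a compact interval $T$, and $\Hs=\R^L$ for a curve measured at $L$ common time points. Let $X\in\R^p$ with $p>K$, and consider the model
\begin{equation}\label{model}
Y=f(U)+\Delta(X)+\epsilon,\qquad U=W^\T X .
\end{equation}
Here $W\in\R^{p\times K}$ has orthonormal columns, $f:\R^K\to\Hs$ is unknown, and $\epsilon$ is a centered error independent of $X$. The term $\Delta$ represents misspecification. Write $\delta^2=E\|\Delta(X)\|^2$ and $m(X)=f(U)+\Delta(X)$. The low-rank model of \citet{ZSK} has $\Delta=0$ and $f(u)=\sum_ku_k\gamma_k$ for fixed curves $\gamma_k$.

Allowing any regression function in their criterion gives
\[
\IRSS(V)=E\|Y-E(Y\mid V^\T X)\|^2 .
\]
The next result shows that this criterion identifies the span of $W$, up to the misspecification.

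\begin{proposition}\label{pp1}
Under (A1)--(A4) of Section~\ref{s3}, there are $c,C>0$ depending only on $(K,M)$ such that every $V\in\R^{p\times K}$ with orthonormal columns satisfies
\[
c\dist(V,W)-\delta\le\{\IRSS(V)-E\|\epsilon\|^2\}^{1/2}\le C\dist(V,W)+\delta .
\]
\end{proposition}

\begin{remark}
The linear criterion can miss $W$ entirely. Let $X_1$ and $X_0$ be independent standard normals, and put $\zeta=\cos X_1-E\cos X_1$ and $X_2=\zeta+X_0$. Take $X=(X_1,X_2)^\T$ and $Y=X_1\gamma_1+b\zeta\gamma_2+\epsilon$ with orthonormal $\gamma_1,\gamma_2$. Then $K=1$ and $W=e_1$. The two matrices in the linear Rayleigh quotient are $\operatorname{diag}(1,b^2v^2)$ and $\operatorname{diag}(1,1+v)$, where $v=E\zeta^2$. For large $b$, the leading linear direction is $e_2$.
\end{remark}

\subsection{Convex reformulation}

Let $u_0$ be the anchor of (A4), and put $f_0=f(u_0)$ and $J=\dot f(u_0)$. For a bandwidth $\rho\in(0,1]$, define a weight on curves by
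\[
\chi(y)=\int_1^2\exp\{-\varsigma^2\|y-f_0\|^2/(2\rho^2)\}\,{\rm d}\varsigma .
\]
With $\bar X=(1,X^\T)^\T$, consider the weighted least squares problem
\begin{equation}\label{convex}
B_\rho=\arg\min_{B\in\R^{(p+1)\times K}}E\Big[\chi\{f(U)\}\,\big|J^+\{f(U)-f_0\}-B^\T\bar X\big|^2\Big].
\end{equation}
Let $B^*$ have first row $-u_0^\T$ and remaining rows $W$, so that $B^{*\T}\bar X=U-u_0$.

\begin{theorem}[Approximate equivalence]\label{thm1}
Under (A1)--(A4), there are $c,C>0$ depending only on $(K,M)$ such that, for $\rho\le c$, problem \eqref{convex} is strongly convex and $\|B_\rho-B^*\|_\F\le C\rho^{1/2}$.
\end{theorem}

The gradient of \eqref{convex} depends on the unobserved mean curve only through
\[
\Psi(y)=\chi(y)\,\big(1,\,J^+(y-f_0)\big)\in\R^{K+1},
\]
and it is linear in $\Psi$. It therefore suffices to find a transformation $g$ of the observed response with $E\{g(Y)\mid X\}\approx\Psi\{m(X)\}$. For any linear functional $\xi$, independence of the error gives
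\begin{equation}\label{fourier}
E\{e^{\ii\xi(Y)}\mid X\}=e^{\ii\xi\{m(X)\}}\,Ee^{\ii\xi(\epsilon)} .
\end{equation}
Thus the noise only multiplies each Fourier feature by a constant. A bounded number of random features approximates $\Psi$, so the search for $g$ takes place in a space of bounded dimension.

\begin{remark}
Identity \eqref{fourier} underlies deconvolution kernels \citep{SC}, and the random features are those of \citet{RR}. Fourier transforms of the response appear in dimension reduction in \citet{ZZ}, and \citet{LLC} relate completeness to the exhaustiveness of inverse regression. Below we also use iterative hard thresholding \citep{JTK} with a possibly indefinite Gram matrix \citep{LW}. Our last step combines the differencing of \citet{Yat} with the alternation of \citet{KS}.
\end{remark}

\subsection{Estimation of the directions}\label{estimation}

Split $n$ independent observations into four parts of size $\lfloor n/4\rfloor$, one for each step. Let $\Eh$ denote the average over the part in use. The operator $\HT_{k,S}$ keeps the rows of a matrix indexed by $S$ and the $k$ largest of the other rows, and sets the rest to zero. The tuning constants are fixed in the proofs. They depend only on $(K,q,M)$ of Section~\ref{s3}, except that $k_1$ and $k_2$ are such constants times $s$. If a step cannot be carried out, we return the first $K$ coordinate vectors.

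\textit{Step 1: candidates.} Let $\w$ be Gaussian white noise on $\Hs$. That is, $\w(y)=\sum_jG_j\langle y,\phi_j\rangle$ for an orthonormal basis $(\phi_j)$ and independent standard normals $G_j$. Given the data, $(\w(Y_i))_i$ is simulated as a centered normal vector with covariance $(\langle Y_i,Y_{i'}\rangle)_{i,i'}$. Put $\xi=\varsigma\w/\rho$, where $\varsigma$ is independent and uniform on $[1,2]$. Draw $N$ copies of $\xi$ and set
\[
\Phi(y)=\big(\cos\xi_l(y),\,\sin\xi_l(y)\big)_{l\le N}\in\R^{2N}.
\]
For each $\Theta$ in a finite grid $\mathcal T\subset\R^{2N\times(K+1)}$, write $\Theta^\T\Phi=(g_0,g_1)$, with $g_0$ scalar. Starting from $B=0$, run a constant number of iterations
\begin{equation}\label{it1}
B\leftarrow\HT_{k_1,\{0\}}\Big(B+\eta_1\Eh\big[\bar X\{g_1(Y)-g_0(Y)B^\T\bar X\}^\T\big]\Big),
\end{equation}
where $0$ indexes the intercept row. Delete that row from each iterate. If the result has rank $K$, add an orthonormal basis of its span to the list of candidates. Repeat this for $\lceil5\psi\rceil$ independent draws of $\Phi$.

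\textit{Step 2: selection.} Partition $[-R_0,R_0)^K$ into cubes $Q$ of side $h_0$. Let $V_0$ be the candidate $V$ that minimizes the penalized residual sum of squares
\begin{equation}\label{select}
\min_{(b_Q)}\Big\{\Eh\Big\|Y-\sum_Qb_Q1(V^\T X\in Q)\Big\|^2+\tau_0\sum_Q\|b_Q\|^2\Big\}.
\end{equation}
Let $S_0$ be the set of nonzero rows of $V_0$, so that $|S_0|\le k_1$.

\textit{Step 3: a local slope.} Put $Z=V_0^\T X$. Consider the lattice cubes $Q$ of side $h$ that meet $\{z:|z|\le2M\}$, and let $z_Q$ be the center of $Q$. Regress $Y$ on $(1,Z)$ among the observations with $Z\in Q$, and call the slope $\widehat J_Q:\R^K\to\Hs$. With $\zeta_Q=(1,(Z-z_Q)/h)1(Z\in Q)$, choose any cube such that
\begin{equation}\label{accept}
\lambda_{\min}(\Eh\zeta_Q\zeta_Q^\T)\ge c_1h^K,\qquad\sigma_{\min}(\widehat J_Q)\ge1/(4M).
\end{equation}
Set $A=\widehat J_Q^+$, and let $3Q$ be the concentric cube of side $3h$.

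\textit{Step 4: refinement.} Start from $V=V_0$ and process disjoint batches of geometrically increasing size, given in \eqref{batches}. In a batch of size $n'$, put $Z_i=V^\T X_i$ and cut $3Q$ into $\lfloor(c_2n')^{1/K}\rfloor^K$ equal subcubes. Within each subcube, form as many disjoint groups $\Gamma$ of size $\ell=1+\binom{K+q-1}{K}$ as possible, in order of index. In each group, use the $Z_i$ alone to choose weights with
\[
\sum_{i\in\Gamma}\alpha_i^2=1,\qquad\sum_{i\in\Gamma}\alpha_iP(Z_i)=0\quad\text{for all polynomials $P$ of degree less than $q$}.
\]
Such weights exist because there are only $\ell-1$ linear constraints. Form the contrasts $\widetilde X_\Gamma=\sum_{i\in\Gamma}\alpha_iX_i$ and $\widetilde Y_\Gamma=\sum_{i\in\Gamma}\alpha_iY_i$, and update
\begin{equation}\label{it2}
V\leftarrow\HT_{k_2,S_0}\Big\{V+\frac{\eta_2}{n'}(I-V_0V_0^\T)\sum_\Gamma\widetilde X_\Gamma(A\widetilde Y_\Gamma)^\T\Big\}.
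\end{equation}
The update preserves $V_0^\T V=I$. The estimator $\widehat V$ is an orthonormal basis for the span of the last iterate.

The contrasts remove the link without estimating it. They also avoid estimating $E(X\mid U)$, a $p$-dimensional function on which we impose no smoothness or sparsity.

\section{Theoretical Properties}\label{s3}

Fix integers $K\ge1$ and $q\ge2$, and a constant $M\ge2$. We impose the following conditions on model \eqref{model}.

\begin{itemize}
\item[(A1)] (Predictors) $E\exp\{(a^\T X)^2/M^2\}\le2$ for every unit vector $a$. For every $V$ with $K$ or $K+1$ orthonormal columns, $V^\T X$ has a density bounded by $M$.
\item[(A2)] (Errors) $\epsilon$ is independent of $X$, $E\epsilon=0$ and $E\exp(\|\epsilon\|^2/M^2)\le2$. Also $\sup_x\|\Delta(x)\|\le M$.
\item[(A3)] (Smoothness) $\|f(0)\|\le M$, and $f$ has continuous derivatives of orders $1,\dots,q$ with operator norms at most $M$.
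\item[(A4)] (Anchor) For some $u_0$ with $|u_0|\le M$, the density of $U$ is at least $1/M$ on $\{u:|u-u_0|\le1/M\}$, and
\[
\|f(u)-f(u_0)\|\ge M^{-1}\min(|u-u_0|,1)\quad\text{for all $u$ in the support of $U$}.
\]
\item[(A5)] (Sparsity) $W$ has at most $s$ nonzero rows, where $K\le s\le p$.
\end{itemize}

Condition (A1) holds, with $M$ free of $p$, for any sub-Gaussian vector perturbed by independent isotropic Gaussian noise of fixed variance. It holds for independent centered sub-Gaussian coordinates with bounded densities \citep{RV}. It is preserved by mixtures and, with a new $M$, by well-conditioned linear maps. Condition (A2) covers Gaussian processes with bounded total variance.

Letting $u\to u_0$ in (A4) gives $\sigma_{\min}(J)\ge1/M$. For a linear link, the inequality in (A4) amounts to linear independence of $\gamma_1,\dots,\gamma_K$, which is the usual rank condition. In general $f$ may be many-to-one, or flat, away from $u_0$. The estimator is not given $u_0$, $f$, or the laws of $X$ and $\epsilon$.

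\begin{theorem}\label{thm2}
For every $(K,q,M)$, there are tuning constants and a constant $C$ with the following property. Under (A1)--(A5), for all $n$, $p$ and $s$, with probability at least $1-e^{-\psi}$,
\begin{equation}\label{rate}
\dist^2(\widehat V,W)+\IRSS(\widehat V)-E\|\epsilon\|^2\le C\Big\{\frac{s\log(ep/s)}{n}+n^{-2q/K}+\delta^2\Big\}.
\end{equation}
Given the inner products $\langle Y_i,Y_{i'}\rangle$, the estimator uses at most $C(n^3+n^2p)$ elementary operations on real numbers, counting random draws.
\end{theorem}

When $q\ge K/2$, the middle term in \eqref{rate} is dominated by the first. Two derivatives therefore suffice for $K\le4$. The first term cannot be improved, even if the link is known to be linear and all variables are Gaussian.

\begin{proposition}\label{pp2}
Suppose that $\dim\Hs\ge K$, that $2K\le s\le p/4$, that $p$ exceeds an absolute constant, and that $M$ exceeds a constant depending on $K$. For every estimator $\widetilde V$, there is a model satisfying (A1)--(A5) with $\Delta=0$ in which $\dist^2(\widetilde V,W)\ge c\min(1,\psi/n)$ with probability at least $1/2$. Here $c>0$ is absolute.
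\end{proposition}

We next consider curves measured at a few time points. Write $f(u,t)$ for the value of the curve $f(u)$ at time $t$.

\begin{proposition}\label{pp3}
Let $f(u,t)$ be real analytic on a neighborhood of $\R^K\times T$. Suppose that $U$ has compact support $\mathcal U$ and that (A4) holds in $L^2(T)$. Then, for Lebesgue almost every $(t_1,\dots,t_{K+1})\in T^{K+1}$, the map $F(u)=(f(u,t_l))_{l\le K+1}$ agrees on $\mathcal U$ with a map satisfying (A3) and (A4). The new constant depends only on $f$, $u_0$, $\mathcal U$, $q$, $M$ and the grid.
\end{proposition}

Suppose in addition that (A1) and (A5) hold, that $\Delta=0$, and that the vector of errors on the grid, including measurement errors, satisfies (A2). Then Theorem~\ref{thm2}, with $\Hs=\R^{K+1}$ and $q\ge K/2$, gives the rate $\psi/n$. No smoothing of individual curves is needed.

The last result concerns the limits of efficient computation. A statistical query algorithm adaptively submits functions $\phi(X,Y)\in[-1,1]$. For each one, it receives an arbitrary number within a tolerance $\tau$ of $E\phi$ \citep{Feld}. Tolerance $\tau$ is the accuracy of an average of about $\tau^{-2}$ observations.

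\begin{theorem}\label{thm3}
Let $s_0$ be prime, $s=K-1+s_0$ and $p=K-1+s_0^2$, and let $d$ be an integer with $2\le d\le s_0/(4K)$. In each setting below there is a family of models with $\Delta=0$ that has the following property. Every statistical query algorithm that makes at most $s_0^{d-2}$ queries of tolerance $\tau\ge Cd/s_0$ achieves $\dist^2(\widetilde V,W)\le1/2$ with probability at most $2/s_0$, for some model in the family and some valid answers. The constants $C$ and $M$ do not depend on $s_0$ or $d$.
\begin{itemize}
\item[(a)] Let $f(u,t)=\exp\{-\sum_{k=1}^K(u_k-t^k)^2\}$, and measure the curve with standard normal errors at any $K$ given distinct points of $[0,1]$. The models satisfy all the conditions except (A4). With one more measurement, at any other point, they satisfy (A1)--(A5).
\item[(b)] Let $K=1$ and $\Hs=\R$. The models satisfy (A1)--(A5), except that independence of $\epsilon$ and $X$ is replaced by $E(\epsilon\mid X)=0$.
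\end{itemize}
\end{theorem}

In setting (a), polynomially many queries require the accuracy of order $s^2$ observations. One more time point brings the problem under Theorem~\ref{thm2}, where order $s\log p$ observations suffice. Theorem~\ref{thm3} is a statement about statistical query algorithms, and not about all polynomial-time algorithms.

\section{Discussion}\label{s4}

Under (A1)--(A5) with $q\ge K/2$, an unknown link and an unknown non-elliptical design change neither the minimax rate for supervised principal components nor its attainability in polynomial time. The result has four limitations. First, the constants are very large. The grid in Step~1 is exponential in $N$, and one constant comes from a compactness argument. The estimator establishes tractability, and we have not evaluated it numerically. Second, the tuning uses $K$, $q$ and upper bounds for $M$ and $s$. Third, (A1) excludes discrete predictors. Fourth, we do not know whether the term $n^{-2q/K}$ is optimal when $q<K/2$. The most useful next step would be to replace the grid by a direct estimate of the deconvolution weights.

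\section*{Supplementary Materials}

Throughout, $c$ and $C$ are positive constants that depend only on $(K,q,M)$ and on constants already chosen. They never depend on $n$, $p$ or $s$. By (A1), $E(a^\T X)^2\le M^2|a|^2$. We use two standard facts.

\begin{itemize}
\item[(F1)] Let $\zeta$ take values in a separable Hilbert space, with $E\exp(\|\zeta\|/b)\le2$. The mean of $n$ independent copies is within $\varepsilon$ of $E\zeta$ with probability at least $1-2e^{-cn}$, where $c=c(b,\varepsilon)$. This is Bernstein's inequality \citep{PS}.
\item[(F2)] Let $|g|\le b$ and $k\le bs$. If $n\ge C\psi$, then with probability at least $1-e^{-cn}$,
\[
|(\Eh-E)\{g(Y)(a^\T\bar X)(a'^{\T}\bar X)\}|\le\varepsilon
\]
for all $k$-sparse unit vectors $a,a'$. Here $c$ and $C$ depend on $(b,\varepsilon,M)$. This follows from (F1) and a union bound over $1/4$-nets on all pairs of supports, which contain at most $e^{C\psi}$ pairs of vectors in total.
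\end{itemize}

\subsection*{S1. Proofs of Proposition \ref{pp1} and Theorem \ref{thm1}}

\begin{proof}[Proof of Proposition \ref{pp1}]
We have $\IRSS(V)-E\|\epsilon\|^2=\inf_\phi E\|m(X)-\phi(V^\T X)\|^2$. By the triangle inequality we may assume $\Delta=0$. The choice $\phi(z)=f(W^\T Vz)$ gives the upper bound with $C=M^2$.

Let $\mathcal B$ be the ball of radius $1/(2M^2)$ about $u_0$. Then $P(U\in\mathcal B)\ge\pi_0$ for a constant $\pi_0>0$. On $\mathcal B$ we have $\|\dot f-J\|\le1/(2M)$, so $\|f(u)-f(u')\|\ge|u-u'|/(2M)$.

Some column $w_j$ of $W$ can be written as $w_j=Vb+ra$, where $a$ is a unit vector orthogonal to $V$ and $r\ge\dist(V,W)/\sqrt K$. We may assume $r>0$. The map $f(u)\mapsto u_j$ on $f(\mathcal B)$ extends to a $2M$-Lipschitz function $\iota:\Hs\to\R$. The density of $(V^\T X,a^\T X)$ is at most $M$, so for any $\phi$,
\[
P\big\{|w_j^\T X-\iota\circ\phi(V^\T X)|\le xr,\ |V^\T X|\le R\big\}\le2xM(2R)^K .
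\]
Choose a constant $R$ with $P(|V^\T X|>R)\le\pi_0/4$, and then $x$ so that the right side equals $\pi_0/4$. With probability at least $\pi_0/2$, we then have both $U\in\mathcal B$ and $|U_j-\iota\circ\phi(V^\T X)|>xr$. On this event $\|f(U)-\phi(V^\T X)\|\ge xr/(2M)$, which proves the lower bound.
\end{proof}

Put $\omega=\chi\{f(U)\}$, $\Sigma_\omega=E(\omega\bar X\bar X^\T)$ and $\varrho=J^+\{f(U)-f_0\}-(U-u_0)$.

\begin{lemma}\label{l1}
For $\rho\le c$, we have $c\rho^{K+3}I\preceq\Sigma_\omega\preceq CI$ and $E(\omega|\varrho|^2)\le C\rho^{K+4}$. The constants depend only on $(K,M)$.
\end{lemma}

\begin{proof}
Taylor's theorem gives $|\varrho|\le M^2|U-u_0|^2$. By (A4),
\[
\omega\le\exp\{-\min(|U-u_0|^2,1)/(2M^2\rho^2)\}.
\]
The region $|U-u_0|\le1$ contributes at most $C\rho^{K+4}$ to $E(\omega|\varrho|^2)$, because the density of $U$ is bounded. Its complement contributes at most $Ce^{-1/(2M^2\rho^2)}\le C\rho^{K+4}$. The upper bound on $\Sigma_\omega$ follows from $\omega\le1$.

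For the lower bound, fix a unit vector $(b_0,b)$. Choose a unit vector $a$ orthogonal to $W$ such that $b\in\operatorname{span}(W,a)$. With $\zeta=(U,a^\T X)$, we have $b^\T X=\tilde b^\T\zeta$ and $|\tilde b|=|b|$. Let $R=\rho^{-1/4}$ and $\mathcal B=(u_0+[-\rho,\rho]^K)\times[-R,R]$. For small $\rho$,
\[
P(\zeta\in\mathcal B)\ge(2\rho)^K/M-2e^{-R^2/M^2}\ge\rho^K/M .
\]
On this event, $\omega\ge e^{-2KM^2}$ and $|\zeta|\le2R$.

If $|b|\le1/(8R)$, then $|b_0+b^\T X|\ge1/2$ on this event, and the claim follows. Otherwise some coordinate of $\tilde b$ has size at least $c/R$. Integrating along that coordinate first shows that the part of $\mathcal B$ where $|b_0+\tilde b^\T\zeta|\le x$ has volume at most $CxR^2\rho^{K-1}$. For $x=c\rho^{3/2}$ with $c$ small, its probability is at most $\rho^K/(2M)$ by (A1). Hence $E\{\omega(b_0+b^\T X)^2\}\ge c\rho^{K+3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
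Strong convexity follows from Lemma~\ref{l1}. The variable $(B_\rho-B^*)^\T\bar X$ is the orthogonal projection of $\varrho$ onto the linear functions of $\bar X$, in the inner product weighted by $\omega$. Therefore $c\rho^{K+3}\|B_\rho-B^*\|_\F^2\le E(\omega|\varrho|^2)\le C\rho^{K+4}$.
\end{proof}

\subsection*{S2. Deconvolution and thresholding}

\begin{lemma}\label{l2}
For $\rho\in(0,1]$ and $\varepsilon>0$, there are $N$ and a finite grid $\mathcal T$, depending only on $(K,M,\rho,\varepsilon)$, with the following property. With probability at least $1/2$ over $\Phi$, some $g=\Theta^\T\Phi$ with $\Theta\in\mathcal T$ satisfies
\[
E\big|E\{g(Y)\mid X\}-\Psi\{m(X)\}\big|^2\le\varepsilon^2 .
\]
\end{lemma}

\begin{proof}
Write $J^+y=(\langle a_k,y\rangle)_{k\le K}$, where $\|a_k\|\le M$. By Fubini's theorem, for almost every realization of $\w$, its series converges at $f_0$ and at each $a_k$, and almost surely at $m(X)$ and $\epsilon$. It is linear wherever it converges, so \eqref{fourier} holds. Define
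\[
v=\big(1,\,-\ii\rho\w(a_1)/\varsigma,\dots,-\ii\rho\w(a_K)/\varsigma\big),\qquad\varphi=E_\epsilon e^{\ii\xi(\epsilon)} .
\]
Then $E|v|^2\le1+KM^2$. The Gaussian identities $E\cos\w(y)=e^{-\|y\|^2/2}$ and $E\{\w(a)\sin\w(y)\}=\langle a,y\rangle e^{-\|y\|^2/2}$ give
\begin{equation}\label{rep}
\Psi(y)=E\operatorname{Re}\{ve^{\ii\xi(y-f_0)}\}.
\end{equation}

Call a draw good if $|v|\le\Lambda$ and $|\varphi|\ge1/\Lambda$. We claim that the probability of a bad draw tends to zero as $\Lambda\to\infty$, uniformly over the models. For $v$ this follows from Markov's inequality. For $\varphi$, note that $E\exp\{|\w(\epsilon)|/M\}\le4$ by (A2). So, with probability at least $1-x$, the law of $\w(\epsilon)$ given $\w$ belongs to the weakly compact set
\[
\mathcal P_x=\Big\{\nu:\int e^{|z|/M}\,{\rm d}\nu(z)\le4/x\Big\}.
\]
It suffices to show, for fixed $x$, that the measure of $\{\varsigma\in[1,2]:|\hat\nu(\varsigma/\rho)|<1/\Lambda\}$ tends to zero uniformly over $\mathcal P_x$, where $\hat\nu$ is the characteristic function.

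Suppose not. Then there are $\Lambda_j\to\infty$ and $\nu_j\to\nu\in\mathcal P_x$ along which these measures stay above a positive number. Since $\hat\nu_j\to\hat\nu$ uniformly on compact sets, the zeros of $\hat\nu$ have positive measure. But $\hat\nu$ is analytic in a strip about the real line and $\hat\nu(0)=1$. This contradiction proves the claim.

Now set
\[
g(y)=\frac1N\sum_{l\text{ good}}\operatorname{Re}\big\{v_l\varphi_l^{-1}e^{\ii\xi_l(y-f_0)}\big\}.
\]
This has the form $\Theta^\T\Phi(y)$, with all entries of $\Theta$ bounded by $\Lambda^2$. By \eqref{fourier}, the factors $\varphi_l$ cancel in $E\{g(Y)\mid X\}$. Fix $X$ and average over the draws. By \eqref{rep} and the Cauchy--Schwarz inequality, the mean squared distance from $E\{g(Y)\mid X\}$ to $\Psi\{m(X)\}$ is at most $E|v|^2\{1/N+P(\text{bad})\}$. Choose $\Lambda$ and $N$ to make this at most $\varepsilon^2/8$. By Markov's inequality, the $L^2$ error over $X$ is at most $\varepsilon/2$ with probability at least $1/2$. Finally, $|\Phi|^2=N$, so rounding $\Theta$ to a fine enough grid changes $g$ by at most $\varepsilon/2$.
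\end{proof}

Given $k$ and $S$, let $\|G\|_*$ be the largest Frobenius norm of a submatrix of $G$ formed by the rows in $S$ and at most $3k$ other rows.

\begin{lemma}\label{l3}
Let $0<\mu\le L$, $\eta=\mu/L^2$, $\kappa=\mu^2/(4L^2)$ and $k\ge s/\kappa^2$. Suppose that $B$ and $B^\circ$ have at most $k$ and $s$ nonzero rows outside $S$, respectively, and put $D=B^\circ-B$. If $\langle G_0,D\rangle\ge\mu\|D\|_\F^2$ and $\|G_0\|_*\le L\|D\|_\F$, then for every $G$,
\[
\|\HT_{k,S}(B+\eta G)-B^\circ\|_\F\le(1-\kappa)\|D\|_\F+2\eta\|G-G_0\|_* .
\]
\end{lemma}

\begin{proof}
Let $B'=B+\eta G$. Let $I$ consist of the retained rows and the nonzero rows of $B$ and $B^\circ$. Since $\|(D-\eta G_0)_I\|_\F^2\le(1-\mu^2/L^2)\|D\|_\F^2$, we have
\[
\|(B'-B^\circ)_I\|_\F\le(1-2\kappa)\|D\|_\F+\eta\|G-G_0\|_* .
\]
Suppose that $j\le s$ rows in the support of $B^\circ$ are discarded. If $j>0$, then at least $k-s+j$ retained rows lie outside both $S$ and that support, and each is at least as large as every discarded row. Hence those $j$ rows of $B'$ have total squared norm at most
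\[
\frac{j}{k-s+j}\|(B'-B^\circ)_I\|_\F^2\le\frac sk\|(B'-B^\circ)_I\|_\F^2 .
\]
The error after thresholding is therefore at most $(1+\kappa)\|(B'-B^\circ)_I\|_\F$, and the claim follows.
\end{proof}

\subsection*{S3. Analysis of the four steps}

\begin{lemma}[Steps 1 and 2]\label{l4}
For every $r_0>0$, the constants in Steps 1 and 2 can be chosen so that the following holds. If $\psi/n$ and $\delta$ are below a constant, then $\dist(V_0,W)\le r_0$ with probability at least $1-e^{-\psi}/4$.
\end{lemma}

\begin{proof}
We first show that, for any prescribed $r_1\le1/2$, Step 1 can be tuned to produce a candidate within distance $r_1$ of $W$. Let $\mu_1=c\rho^{K+3}$ be the lower bound in Lemma~\ref{l1}. By that lemma, we can fix $\rho$ so that $4E(\omega|\varrho|^2)\le\mu_1r_1^2$. With $D=B^*-B$, the population direction for \eqref{convex} is
\[
G_0=\Sigma_\omega D+E(\omega\bar X\varrho^\T).
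\]
If $\|D\|_\F>r_1$, then $\|\Sigma_\omega^{1/2}D\|_\F\ge2\{E(\omega|\varrho|^2)\}^{1/2}$. The Cauchy--Schwarz inequality then gives
\[
\langle G_0,D\rangle\ge\tfrac12\mu_1\|D\|_\F^2,\qquad\|G_0\|_\F\le2\|\Sigma_\omega\|\,\|D\|_\F\le C\|D\|_\F .
\]
Take $\eta_1$, $k_1$ and the contraction constant $\kappa_1$ from Lemma~\ref{l3}.

Apply Lemma~\ref{l2} with an $\varepsilon$ to be fixed shortly. Except with probability $2^{-5\psi}\le e^{-\psi}/8$, one of the draws contains a transformation $g$ as in that lemma. This $g$ is bounded by a constant and is independent of the sample. The map $\Psi$ is $C/\rho$-Lipschitz, so $E\{g(Y)\mid X\}$ is within $\varepsilon+C\delta/\rho$ of $\Psi\{f(U)\}$ in $L^2$.

Let $G$ be the empirical direction in \eqref{it1} for this $g$. We bound its bias by the Cauchy--Schwarz inequality and the fourth moments implied by (A1), and its fluctuation by (F2). With probability at least $1-Ce^{-cn}$, all iterates satisfy
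\[
\|G-G_0\|_*\le C'(\varepsilon+\delta/\rho)(1+\|B\|_\F),
\]
where $C'$ depends only on $(K,M)$. Recall that $\|B^*\|_\F\le M+\sqrt K$. For small $\varepsilon$ and $\delta$, Lemma~\ref{l3} shows that the error shrinks by the factor $1-\kappa_1/2$ whenever $r_1<\|D\|_\F\le\|B^*\|_\F$. Starting from $B=0$, we therefore reach $\|D\|_\F\le r_1$ within a constant number of iterations. That iterate yields a candidate $V$ with $\dist(V,W)\le r_1$.

We turn to Step 2. The population version of \eqref{select} is
\[
\mathcal R(V)=E\|Y\|^2-\sum_Q\frac{\|E\{Y1(V^\T X\in Q)\}\|^2}{P(V^\T X\in Q)+\tau_0},
\]
and $\mathcal R(V)\ge\IRSS(V)$. Fix $x>0$. For a candidate with $\dist(V,W)\le r_1$, take $b_Q=f(W^\T Vz_Q)$, where $z_Q$ is the center of $Q$. The resulting step function is within $\delta+C(r_1+h_0+1/R_0)$ of $m(X)$ in $L^2$. Choose $r_1$, $h_0$ and $R_0$, and then $\tau_0$, so that $\mathcal R(V)\le E\|\epsilon\|^2+x$ for small $\delta$.

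There are at most $C\psi$ candidates, and they are independent of the second part of the sample. The number of cubes is constant, and the denominators are at least $\tau_0$. By (F1), all the empirical criteria are within $x$ of $\mathcal R$, except with probability $C\psi e^{-cn}$. Hence $\IRSS(V_0)\le E\|\epsilon\|^2+3x$. For small $x$ and $\delta$, Proposition~\ref{pp1} gives $\dist(V_0,W)\le r_0$. The failure probabilities sum to at most $e^{-\psi}/4$ once $n/\psi$ is large.
\end{proof}

From now on, condition on $V_0$ with $\dist(V_0,W)\le r_0\le1/2$. The singular values of $W^\T V_0$ lie in $[1/2,1]$. Reparametrize the model by
\[
W_*=W(V_0^\T W)^{-1},\quad U_*=W_*^\T X,\quad f_*(z)=f(W^\T V_0z),\quad u_*=(W^\T V_0)^{-1}u_0 .
\]
Then $f_*(U_*)=f(U)$, $V_0^\T W_*=I$ and $\|W_*-V_0\|_\F\le2r_0$. The matrix $W_*$ has at most $s$ nonzero rows, and $f_*$ satisfies (A3). Also $|u_*|\le2M$ and $\sigma_{\min}\{\dot f_*(u_*)\}\ge1/(2M)$. The density of $U_*$ is at least $2^{-K}/M$ within distance $1/M$ of $u_*$.

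\begin{lemma}[Step 3]\label{l5}
There are $h$ and $c_1$, depending only on $(K,M)$, with the following property. If $r_0$ and $\delta$ are below a constant, then with probability at least $1-Ce^{-cn}$, some cube satisfies \eqref{accept}, and every such cube satisfies
\begin{equation}\label{pilot}
P(V_0^\T X\in Q)\ge c_1h^K/2,\qquad\|A\|\le4M,\qquad\sup_{z\in3Q}\|A\dot f_*(z)-I\|\le1/2 .
\end{equation}
\end{lemma}

\begin{proof}
Take $h\le1/(M\sqrt K)$, and first let $Q$ be the cube containing $u_*$. For a unit vector $b\in\R^{K+1}$ and $y=(z-z_Q)/h$, the function
\[
z\mapsto\big(1-2\max_k|y_k|\big)_+\{b^\T(1,y)\}^2
\]
is $C/h$-Lipschitz. By the density bound, its expectation at $U_*$ is at least $3c_1h^K$ for some $c_1=c_1(K,M)$. Its value at $Z$ is at most $(b^\T\zeta_Q)^2$, and $E|U_*-Z|\le2Mr_0$. So $E\zeta_Q\zeta_Q^\T\succeq2c_1h^KI$ when $r_0$ is small relative to $h$. By (F1), this cube passes the first test in \eqref{accept}.

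Now let $Q$ be any cube that passes the first test. Its empirical probability is at least $c_1h^K$, so (F1) gives the first claim in \eqref{pilot}. By (A1) and (F1), its empirical probability is also at most $2Mh^K$. For $Z\in Q$,
\[
Y=f_*(z_Q)+\dot f_*(z_Q)(Z-z_Q)+e+\epsilon,\qquad\|e\|\le Ch^2+M|U_*-Z|+\|\Delta(X)\| .
\]
The least squares formula gives
\[
h\|\widehat J_Q-\dot f_*(z_Q)\|\le\Big[\frac{\Eh\{\|e\|^21(Z\in Q)\}}{c_1h^K}\Big]^{1/2}+\frac{\|\Eh(\epsilon\zeta_Q^\T)\|}{c_1h^K}.
\]
Take $r_0$, $\delta$ and the deviations in (F1) small relative to $h$. The right side is then at most $C'h^2$, with $C'=C'(K,M)$. Fix $h$ so that $(C'+2M\sqrt K)h\le1/(8M)$. Then $\|\widehat J_Q-\dot f_*(z)\|\le1/(8M)$ on $3Q$. It follows that the cube containing $u_*$ passes the second test, and that every accepted cube satisfies \eqref{pilot}. The number of cubes is constant, so a union bound finishes the proof.
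\end{proof}

\begin{lemma}[One update in Step 4]\label{l6}
There are positive constants $c_2$, $\eta_2$, $k_2/s$, $r\le1/4$ and $\kappa_2<1$, depending only on $(K,q,M)$ and chosen before $r_0$ and $k_1$, with the following property. Suppose that \eqref{pilot} holds and $r_0\le r/8$. Let $V$ be fixed, with at most $k_2$ nonzero rows outside $S_0$, $V_0^\T V=I$ and $\|W_*-V\|_\F\le r$. There is $C_2$, which may also depend on $k_1/s$, such that for $\psi\le x\le n'/C_2$, the update $V'$ in \eqref{it2} satisfies
\[
\|W_*-V'\|_\F\le(1-\kappa_2)\|W_*-V\|_\F+C_2\big\{(x/n')^{1/2}+(n')^{-q/K}+\delta\big\}
\]
with probability at least $1-C_2e^{-x}$.
\end{lemma}

\begin{proof}
Put $D=W_*-V$, so that $V_0^\T D=0$. Note that $\|V-V_0\|_\F\le2r\le1/2$ and $V^\T V\succeq I$. Each event used below fails with probability at most $Ce^{-cn'}$ or $Ce^{-x}$.

For vectors $y_\Gamma\in\R^K$, write
\[
\mathcal L(y)=\frac1{n'}(I-V_0V_0^\T)\sum_\Gamma\widetilde X_\Gamma y_\Gamma^\T,\qquad|y|_{n'}^2=\frac1{n'}\sum_\Gamma|y_\Gamma|^2 .
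\]
Let $H$ be any matrix supported on $S_0$ and at most $3k_2$ other rows. The groups are disjoint and their weights have unit norm. So (F2) gives, for $C_2$ large,
\begin{equation}\label{upper}
\sum_\Gamma|H^\T\widetilde X_\Gamma|^2\le\sum_i|H^\T X_i|^2\le2M^2n'\|H\|_\F^2 .
\end{equation}
The projection $I-V_0V_0^\T$ changes only rows in $S_0$. Hence $\|\mathcal L(y)\|_*\le2M|y|_{n'}$. The constant in this bound does not depend on $k_1$ or $k_2$.

Let $z_\Gamma$ be the center of the subcube of $\Gamma$. The subcubes have diameter $h'\le C(n')^{-1/K}$. Since $U_{*i}=Z_i+D^\T X_i$, we can write $A\widetilde Y_\Gamma=y_\Gamma^0+y_\Gamma^1+y_\Gamma^2+y_\Gamma^3$, where
\begin{align*}
y_\Gamma^0&=A\dot f_*(z_\Gamma)D^\T\widetilde X_\Gamma,\\
y_\Gamma^1&=\sum_{i\in\Gamma}\alpha_iA\{f_*(U_{*i})-f_*(Z_i)-\dot f_*(z_\Gamma)D^\T X_i\},\\
y_\Gamma^2&=\sum_{i\in\Gamma}\alpha_iA\{f_*(Z_i)+\Delta(X_i)\},\qquad
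y_\Gamma^3=\sum_{i\in\Gamma}\alpha_iA\epsilon_i .
\end{align*}

\textit{The main term.} Let $G_0=\mathcal L(y^0)$. By \eqref{pilot} and \eqref{upper},
\[
\|G_0\|_*\le6M^2\|D\|_\F,\qquad\langle G_0,D\rangle\ge\frac1{2n'}\sum_\Gamma|D^\T\widetilde X_\Gamma|^2 .
\]
We bound the last sum from below. Put $\pi_1=c_1h^K/4$ and $c_2=\pi_1/(8\ell)$. For small $r$, Chebyshev's inequality gives $P(V^\T X\in3Q)\ge2\pi_1-4M^2r^2/h^2\ge\pi_1$. By (F1), at least $\pi_1n'/2$ observations fall in $3Q$. At most $\ell c_2n'=\pi_1n'/8$ of them are left ungrouped.

Call an observation in $3Q$ bad if the density of $V^\T X$ at $Z_i$ is below $\nu_0=\pi_1/\{16\ell(3h)^K\}$. This has probability at most $\pi_1/(16\ell)$. By (F1), there are at most $\pi_1n'/(8\ell)$ bad observations. So at least $\pi_1n'/(4\ell)$ groups contain none, and we call these groups good.

Let $d_0$ be the longest column of $D$. Its projection on the span of $V$ has length at most $|V^\T d_0|=|(V-V_0)^\T d_0|\le|d_0|/2$. Thus $d_0=Vb+r'a$, where $a$ is a unit vector orthogonal to $V$ and $r'\ge\|D\|_\F/(2\sqrt K)$. Since $q\ge2$, we have $V^\T\widetilde X_\Gamma=0$. Therefore $d_0^\T\widetilde X_\Gamma=r'a^\T\widetilde X_\Gamma$.

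Condition on all the $Z_i$. The groups and weights are then fixed, and the $X_i$ remain independent. By (A1) and $V^\T V\succeq I$, the density of $(V^\T X,a^\T X)$ is at most $M$. In a good group, each $a^\T X_i$ thus has conditional density at most $M/\nu_0$. Some weight satisfies $|\alpha_i|\ge\ell^{-1/2}$, so $a^\T\widetilde X_\Gamma$ has conditional density at most $\sqrt\ell M/\nu_0$. Its absolute value exceeds $\nu_0/(4\sqrt\ell M)$ with probability at least $1/2$. By Hoeffding's inequality, this happens in at least a quarter of the good groups. Hence $\langle G_0,D\rangle\ge\mu_2\|D\|_\F^2$, with $\mu_2=\mu_2(K,q,M)\in(0,1]$.

Apply Lemma~\ref{l3} with $\mu=\mu_2$ and $L=6M^2$ to fix $\eta_2$ and $k_2$. Denote its contraction constant by $2\kappa_2$.

\textit{The curvature term.} By (A3), the expression in braces in $y_\Gamma^1$ has norm at most
\[
M\min(|D^\T X_i|^2,\,2|D^\T X_i|)+Mh'|D^\T X_i| .
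\]
It vanishes if $D=0$. Otherwise, the variable $\min(|D^\T X|^4,4|D^\T X|^2)/\|D\|_\F^2$ has bounded sub-exponential norm and mean at most $Cr^2$. By (F1) with $\varepsilon=r^2$, we get $|y^1|_{n'}\le C(r+h')\|D\|_\F$, where $C$ does not depend on $r$. Choose $r$ small, and $C_2$ large so that $h'$ is small. Then $2\eta_2\|\mathcal L(y^1)\|_*\le\kappa_2\|D\|_\F$.

\textit{The bias.} The weights annihilate the Taylor polynomial of $f_*$ of degree $q-1$ at $z_\Gamma$. So $\|\sum_{i\in\Gamma}\alpha_if_*(Z_i)\|\le C(h')^q$. Since $\Delta$ is bounded, Bernstein's inequality gives $\sum_i\|\Delta(X_i)\|^2\le2n'\delta^2+Cx$. Hence
\[
|y^2|_{n'}\le C\{(n')^{-q/K}+\delta+(x/n')^{1/2}\}.
\]

\textit{The noise.} Condition on the predictors. For $H$ as in \eqref{upper} with $\|H\|_\F=1$, the variable $\langle\mathcal L(y^3),H\rangle$ is a sum of independent centered sub-Gaussian terms. By \eqref{upper}, its variance proxy is at most $C/n'$. A union bound over $1/2$-nets on all supports, which contain at most $e^{C\psi}$ matrices, gives $\|\mathcal L(y^3)\|_*\le C(x/n')^{1/2}$.

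Substituting these bounds into Lemma~\ref{l3} proves the claim.
\end{proof}

\subsection*{S4. Proof of Theorem \ref{thm2}}

The constants are chosen in the following order. Take $h$ and $c_1$ from Lemma~\ref{l5}, and then $c_2$, $\eta_2$, $k_2$, $r$ and $\kappa_2$ from Lemma~\ref{l6}. Take $r_0\le r/8$ small enough for Lemma~\ref{l5}. Tune Steps 1 and 2 by Lemma~\ref{l4}. This fixes $k_1/s$, and hence $C_2$.

Let $\varepsilon_n=(\psi/n)^{1/2}+n^{-q/K}$. By Proposition~\ref{pp1}, it suffices to prove $\dist(\widehat V,W)\le C(\varepsilon_n+\delta)$. Since $\dist^2\le K$ always, we may assume that $\varepsilon_n$ and $\delta$ are below any given constant. When $\varepsilon_n$ is larger, the algorithm returns the default output. By Lemmas~\ref{l4} and~\ref{l5}, Steps 1--3 succeed with probability at least $1-e^{-\psi}/2$.

Put $\theta=1-\kappa_2/2$, so that $\theta\ge1/2$ and $1-\kappa_2\le\theta^2$. Let $C_3$ be a large constant, and assume $C_3\varepsilon_n<r/4$ and $C_3\delta\le r/2$. Let $j_0\ge0$ be the least integer with $C_3\theta^{-j_0-1}\varepsilon_n\ge r/4$. Step 4 uses batches of sizes
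\begin{equation}\label{batches}
n_j=\lfloor(1-\theta)\theta^jn/4\rfloor,\qquad j=j_0,j_0-1,\dots,0,
\end{equation}
whose sum is at most $n/4$.

For $j\le j_0$, minimality gives $\theta^{-j}\varepsilon_n<r/(4C_3)$. Therefore $\theta^jn\ge\theta^{2j}n\ge(4C_3/r)^2\psi$, and $n_j\ge(1-\theta)\theta^jn/8$ for large $C_3$. Put $x_j=\psi+j+\log(4C_2)$. The sequence $(1+j)\theta^j$ is bounded, so
\[
(x_j/n_j)^{1/2}+n_j^{-q/K}\le C_4\theta^{-j}\varepsilon_n ,
\]
with $C_4$ independent of $C_3$. Here we used that $n_j^{-q/K}$ is at most $(x_j/n_j)^{1/2}$ when $q\ge K/2$, and at most $C\theta^{-j/2}n^{-q/K}$ otherwise. The right side is at most $C_4r/(4C_3)$. Hence $x_j\le n_j/C_2$ for large $C_3$. We also require $(1-\theta)C_3\ge C_2\max(C_4,1)$.

We claim that before batch $j$,
\[
\|W_*-V\|_\F\le C_3(\theta^{-j-1}\varepsilon_n+\delta).
\]
The right side never exceeds $r/(4\theta)+r/2\le r$. The claim holds for $j=j_0$, since $\|W_*-V_0\|_\F\le r/4$. Suppose that it holds for $j$. The batch is independent of $V$, so Lemma~\ref{l6} bounds the next error by
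\[
\theta^2C_3(\theta^{-j-1}\varepsilon_n+\delta)+C_2(C_4\theta^{-j}\varepsilon_n+\delta)\le C_3(\theta^{-j}\varepsilon_n+\delta).
\]
The failure probabilities sum to at most $\sum_jC_2e^{-x_j}\le e^{-\psi}/2$. Since $W=W_*V_0^\T W$ and $\|V_0^\T W\|\le1$, the last iterate satisfies
\[
\dist(\widehat V,W)\le\|W_*-V\|_\F\le C_3(\varepsilon_n+\delta).
\]

It remains to count operations. Factoring the Gram matrix of the responses costs $O(n^3)$. Each of the $O(\psi)$ draws and candidates costs $O(n^2+np)$, and $\psi\le n$. Steps 3 and 4 cost $O(n^2+np)$ in total. All steps use the responses only through their inner products. \qed

\subsection*{S5. Proofs of Propositions \ref{pp2} and \ref{pp3}}

\begin{proof}[Proof of Proposition \ref{pp2}]
This is the usual Fano argument. Identify $\R^K$ with a subspace of $\Hs$. Take $X\sim N(0,I_p)$, $f(u)=u$ and $\epsilon\sim N(0,I_K)$. Put $s'=s-K$ and $p'=p-K$, so that $s'\ge s/2$ and $p'\ge4s'$.

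By \citet[Lemma 4.10]{Mas}, there is a set of binary vectors of length $p'$ and weight $s'$ with pairwise Hamming distances at least $s'/2$ and log-cardinality at least $cs'\log(p'/s')\ge c'\psi$. Normalize these to unit vectors $v$ on the last $p'$ coordinates, and let
\[
W_v=\big(e_1,\dots,e_{K-1},\,(1-x^2)^{1/2}e_K+xv\big).
\]
For $v\ne v'$ we have $\dist^2(W_v,W_{v'})\ge x^2|v-v'|^2/2\ge x^2/4$. The Kullback--Leibler divergence between the two samples is at most $nx^2$. Fano's inequality with $x^2=c\min(1,\psi/n)$ and $c$ small gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pp3}]
We count dimensions, as in \citet{Son} and \citet{BGS}. Let $g(u,t)$ be analytic. If $g(u,\cdot)$ is not identically zero on $T$, each of its zeros is a simple zero of $\partial_t^jg(u,\cdot)$ for some $j\ge0$. By the implicit function theorem, all such pairs $(u,t)$ lie on countably many smooth graphs $t=\vartheta(u)$.

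Consider the grids for which some such $g(u,\cdot)$ vanishes at all $K+1$ points. They lie in countably many images of open subsets of $\R^K$ under smooth maps $(\vartheta_1,\dots,\vartheta_{K+1})$. They therefore form a null set in $\R^{K+1}$.

Apply this to $g(u,t)=f(u,t)-f(u_0,t)$ for $u\in\mathcal U\setminus\{u_0\}$, and to $g(u,t)=u^\T\nabla_uf(u_0,t)$ for $u\ne0$. By (A4), neither function vanishes identically in $t$. So, for almost every grid, $F(u)\ne F(u_0)$ on $\mathcal U\setminus\{u_0\}$ and $\dot F(u_0)$ is injective. The second property gives the inequality in (A4) near $u_0$. The first gives it on the rest of $\mathcal U$, by compactness. Multiplying $F$ by a smooth cutoff that equals one near $\mathcal U$ gives (A3).
\end{proof}

\subsection*{S6. Proof of Theorem \ref{thm3}}

We use the hidden-direction method of \citet{DKS}; see \citet{DPLB} for index models. Let $X=(X',X'')\in\R^{K-1}\times\R^{s_0^2}$. For a unit vector $v$, put $X''=\zeta v+(I-vv^\T)G$. Here $X'$ and $G$ are standard normal, $\zeta$ has a bounded and compactly supported density $\nu$, and the three are independent. The density of $X$ is at most a constant times the standard normal density, so (A1) holds. Let $U=O(X',\zeta)$ for a fixed orthogonal matrix $O$. In both settings we arrange that
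\begin{equation}\label{blind}
E(\zeta\mid X',Y)=0 .
\end{equation}

\textit{Setting (a).} Write $c(t)=(t,\dots,t^K)$. The $K$ points $c(t_l)$ lie in a hyperplane $\{u:o^\T u=a\}$, with $|o|=1$ and $0\le a\le\sqrt K$. Let $o$ be the last column of $O$. The $K$ mean responses are invariant under reflection in this hyperplane, so they depend on $\zeta$ only through $|\zeta-a|$. Take
\[
\nu(z)\propto1/|z|\quad\text{on }[-3,-1]\cup[2a+1,2a+3].
\]
The function $z\nu(z)$ changes sign under $z\mapsto2a-z$, which gives \eqref{blind}.

With $K+1$ distinct times, the points $c(t_l)$ are affinely independent. For $F(u)=(f(u,t_l))_l$, the vector $(\log F_l-\log F_{K+1})_{l\le K}$ is then an invertible affine function of $u$. So $F$ is an injective immersion. It is positive and tends to zero at infinity. Hence (A4) holds at $u_0=-2o$. The other conditions are immediate.

\textit{Setting (b).} Let $\nu$ be uniform on $[-1,1]$. Let $f(u)=1/2+(5u^3-3u)/8$ on this interval, extended smoothly with compact support. Let $Y$ be Bernoulli with mean $f(\zeta)\in[1/4,3/4]$. Then $E\zeta=E(\zeta Y)=0$, which is \eqref{blind}. The value $f(0.95)$ exceeds the only interior local maximum of $f$, and $\dot f(0.95)>0$. So (A4) holds at $u_0=0.95$.

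\textit{Correlations.} Under $P_0$, let $(X',Y)$ have the same law as above, and let $X''$ be an independent standard normal vector. The likelihood ratio of the model with direction $v$ is $L_v=\lambda(v^\T X'';X',Y)$. Here $\lambda$ is the conditional density of $\zeta$ given $(X',Y)$, divided by the standard normal density. We have
\[
E_0L_v^2\le C\,E\{p(Y\mid\zeta,X')/p(Y\mid X')\}\le C_0 .
\]
Indeed, in (a) the expectation is at most $e^K$, by Jensen's inequality and the formula for the Gaussian $\chi^2$ divergence. In (b) it is at most $3$.

Expand $\lambda$ in orthonormal Hermite polynomials, with coefficients $\lambda_j(X',Y)$. Then $\lambda_0=1$, and $\lambda_1=0$ by \eqref{blind}. Therefore
\[
|E_0(L_v-1)(L_{v'}-1)|=\Big|\sum_{j\ge2}(v^\T v')^jE\lambda_j^2\Big|\le C_0(v^\T v')^2 .
\]

\textit{Counting.} Index the coordinates of $X''$ by $\mathbb F_{s_0}^2$. Let $v$ range over the normalized indicators of the graphs of polynomials of degree at most $d$. There are $s_0^{d+1}$ such vectors. Each has $s_0$ nonzero entries, and distinct ones satisfy $0\le v^\T v'\le d/s_0$.

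Suppose that a query $\phi$ satisfies $|E_v\phi-E_0\phi|>\tau$ for $n_1$ of these vectors. Sum with signs and apply the Cauchy--Schwarz inequality to get
\[
n_1^2\tau^2\le C_0n_1+C_0n_1^2d^2/s_0^2 .
\]
If $\tau^2\ge2C_0d^2/s_0^2$, then $n_1\le2C_0/\tau^2\le s_0^2$.

Let the oracle answer $E_0\phi$ whenever this is valid, and $E_v\phi$ otherwise. Fix the internal randomness of the algorithm. For all but $s_0^{d-2}s_0^2=s_0^d$ vectors $v$, the algorithm sees the same answers and returns the same $\widetilde V$. Success for $v$ requires $|\widetilde V^\T(0,v)|^2\ge1/2$. If this holds for $n_2$ vectors, then bounding the top eigenvalue of their Gram matrix gives $n_2/2\le K(1+n_2d/s_0)$. Hence $n_2\le4K$.

The fraction of vectors on which the algorithm succeeds is thus at most $(s_0^d+4K)/s_0^{d+1}\le2/s_0$. Averaging over its internal randomness completes the proof. \qed

\begin{thebibliography}{99}\small
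\bibitem[Ahn et al.(2018)]{AIPR} Ahn, H., Ichimura, H., Powell, J. L. and Ruud, P. A. (2018). Simple estimators for invertible index models. \emph{J. Bus. Econom. Statist.} 36.
\bibitem[Alquier and Biau(2013)]{AB} Alquier, P. and Biau, G. (2013). Sparse single-index model. \emph{J. Mach. Learn. Res.} 14.
\bibitem[Bara\'nski et al.(2020)]{BGS} Bara\'nski, K., Gutman, Y. and \'Spiewak, A. (2020). A probabilistic Takens theorem. \emph{Nonlinearity} 33.
\bibitem[Dai et al.(2022)]{Dai} Dai, R., Song, H., Barber, R. F. and Raskutti, G. (2022). Convergence guarantee for the sparse monotone single index model. \emph{Electron. J. Stat.} 16.
\bibitem[Damian et al.(2025)]{DLB} Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv preprint.
\bibitem[Damian et al.(2024)]{DPLB} Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. \emph{COLT}.
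\bibitem[Diakonikolas et al.(2017)]{DKS} Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.
\bibitem[Donnat and Tuzhilina(2024)]{DT} Donnat, C. and Tuzhilina, E. (2024). Canonical correlation analysis as reduced rank regression in high dimensions. arXiv:2405.19539.
\bibitem[Feldman et al.(2017)]{Feld} Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} 64.
\bibitem[Gao and Ma(2021)]{GaoMa} Gao, S. and Ma, Z. (2021). Sparse GCA and thresholded gradient descent. arXiv:2107.00371.
\bibitem[Hristache et al.(2001)]{HJPS} Hristache, M., Juditsky, A., Polzehl, J. and Spokoiny, V. (2001). Structure adaptive approach for dimension reduction. \emph{Ann. Statist.} 29.
\bibitem[Jain et al.(2014)]{JTK} Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NeurIPS}.
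\bibitem[Kalai and Sastry(2009)]{KS} Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. \emph{COLT}.
\bibitem[Lee et al.(2013)]{LLC} Lee, K.-Y., Li, B. and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction: formulation and estimation. \emph{Ann. Statist.} 41.
\bibitem[Li and Dong(2009)]{LiDong} Li, B. and Dong, Y. (2009). Dimension reduction for nonelliptically distributed predictors. \emph{Ann. Statist.} 37.
\bibitem[Li(1991)]{Li91} Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86.
\bibitem[Lin et al.(2019)]{LZL} Lin, Q., Zhao, Z. and Liu, J. S. (2019). Sparse sliced inverse regression via Lasso. \emph{J. Amer. Statist. Assoc.} 114.
\bibitem[Loh and Wainwright(2012)]{LW} Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.} 40.
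\bibitem[Ma and Zhu(2012)]{MaZhu} Ma, Y. and Zhu, L. (2012). A semiparametric approach to dimension reduction. \emph{J. Amer. Statist. Assoc.} 107.
\bibitem[Massart(2007)]{Mas} Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.
\bibitem[Pinelis and Sakhanenko(1986)]{PS} Pinelis, I. F. and Sakhanenko, A. I. (1986). Remarks on inequalities for large deviation probabilities. \emph{Theory Probab. Appl.} 30.
\bibitem[Radchenko(2015)]{Rad} Radchenko, P. (2015). High dimensional single index models. \emph{J. Multivariate Anal.} 139.
\bibitem[Rahimi and Recht(2007)]{RR} Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. \emph{NeurIPS}.
\bibitem[Rudelson and Vershynin(2015)]{RV} Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.}
\bibitem[Sontag(2002)]{Son} Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12.
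\bibitem[Stefanski and Carroll(1990)]{SC} Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. \emph{Statistics} 21.
\bibitem[Tan et al.(2020)]{TSY} Tan, K., Shi, L. and Yu, Z. (2020). Sparse SIR: optimal rates and adaptive estimation. \emph{Ann. Statist.} 48.
\bibitem[Tan et al.(2018a)]{Tan18a} Tan, K. M., Wang, Z., Liu, H. and Zhang, T. (2018a). Sparse generalized eigenvalue problem: optimal statistical rates via truncated Rayleigh flow. \emph{J. R. Stat. Soc. B} 80.
\bibitem[Tan et al.(2018b)]{Tan18b} Tan, K. M., Wang, Z., Zhang, T., Liu, H. and Cook, R. D. (2018b). A convex formulation for high-dimensional sparse sliced inverse regression. \emph{Biometrika} 105.
\bibitem[Xia et al.(2002)]{Xia} Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. \emph{J. R. Stat. Soc. B} 64.
\bibitem[Yang et al.(2017)]{YBWL} Yang, Z., Balasubramanian, K., Wang, Z. and Liu, H. (2017). Estimating high-dimensional non-Gaussian multiple index models via Stein's lemma. \emph{NeurIPS}.
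\bibitem[Yatchew(1997)]{Yat} Yatchew, A. (1997). An elementary estimator of the partial linear model. \emph{Econom. Lett.} 57.
\bibitem[Ying and Yu(2022)]{YY} Ying, C. and Yu, Z. (2022). Fr\'echet sufficient dimension reduction for random objects. \emph{Biometrika} 109.
\bibitem[Zhang et al.(2021)]{ZSK} Zhang, X., Sun, Q. and Kong, D. (2021). Supervised principal component regression for functional responses with high dimensional predictors. arXiv:2103.11567.
\bibitem[Zhu and Zeng(2006)]{ZZ} Zhu, Y. and Zeng, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. \emph{J. Amer. Statist. Assoc.} 101.
\end{thebibliography}

\end{document}
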